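# The Order of the Stepsizes Determines the Stability of Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the local objectives are only smooth and bounded from below, existing analyses of Federated Averaging (FedAvg) allow the loss to grow by a factor $1+O(\gamma^3)$ per round, even with exact gradients. Here $\gamma$ is the product of the stepsize, the number of local updates and the smoothness constant. This bound ignores the order in which the stepsizes are used. We show that the true growth depends on that order, and we determine it for every cyclic pattern. If each entry of a nonconstant pattern is held for $N$ rounds, the worst-case growth exponent per round is
$$\Theta\big(\gamma^5+\min\{\gamma^3(\gamma N)^{2k},\ \gamma^3,\ \gamma/N\}\big).$$
Here $k=2$ if every three stepsize values occur equally often in their two cyclic orders, and $k=1$ otherwise. Drawing the same stepsizes independently at random gives $\Theta(\gamma^4)$. The lower bounds use two agents with a common minimizer, in dimension at most three. The cyclic upper bound extends to stochastic gradients under the ABC condition.

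## I. Introduction

Suppose that $n$ agents cooperate to minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where agent $i$ has access to $f_i$ alone. In round $t$ of FedAvg [1], each agent takes $Q$ gradient steps of size $\alpha_t$ from the server's iterate $x_t$, and the server averages the results.

Huang, Li and Pu [2] analyzed this method without bounding the dissimilarity of the local gradients. They require each $f_i$ to be $L$-smooth with $f_i^*:=\inf f_i>-\infty$, and they measure heterogeneity by $\sigma_f^*=f^*-\frac1n\sum_i f_i^*$, where $f^*=\inf f$. Both the dissimilarity and the gradient noise are then controlled through
$$F(x):=f(x)-f^*+\sigma_f^* .$$
Their guarantees therefore depend on keeping $F(x_t)$ bounded. With exact gradients, [2, Lemma 7] gives
$$F(x_T)\le F(x_0)\prod_{t<T}\big[1+6(\alpha_tQL)^3\big].\tag{1}$$

The right-hand side grows exponentially for a non-vanishing stepsize policy, and it is invariant under permutations of the stepsizes. Yet policies such as triangular cycles [5] and warm restarts [6] differ mainly in how they order their stepsizes. This paper asks: *does the growth in (1) really occur, and does its rate depend on the order?*

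### A. Main Contribution

First, we find the worst-case growth exponent for every cyclic pattern and every dwell time $N$, up to constants depending only on the pattern (Theorem 1 and Table I). The cubic exponent in (1) is attained in the band $\gamma^{-1}\lesssim N\lesssim\gamma^{-2}$ and nowhere else.

Second, we show that rapidly cycling patterns fall into exactly two classes, separated by a counting test. Triangular cycles are in the more stable class, which we call balanced. Step decay through three or more levels, followed by a restart, is in the other. No third, still more stable class exists.

Third, we show that random order has exponent $\Theta(\gamma^4)$ (Theorem 2). For small $\gamma$, randomizing is thus worse than cycling through the same stepsizes one round at a time.

**Table I.** Growth exponent per round with exact gradients. The first row is an upper bound. The other two rows are tight.

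| Range of $N$ | $[1,\gamma^{-1/2}]$ | $[\gamma^{-1/2},\gamma^{-1}]$ | $[\gamma^{-1},\gamma^{-2}]$ | $[\gamma^{-2},\gamma^{-4}]$ | $[\gamma^{-4},\infty)$ |
|---|---|---|---|---|---|
| [2], [4] | $\gamma^3$ | $\gamma^3$ | $\gamma^3$ | $\gamma^3$ | $\gamma^3$ |
| Unbalanced | $\gamma^5N^2$ | $\gamma^5N^2$ | $\gamma^3$ | $\gamma/N$ | $\gamma^5$ |
| Balanced | $\gamma^5$ | $\gamma^7N^4$ | $\gamma^3$ | $\gamma/N$ | $\gamma^5$ |

### B. Related Works

Multiplicative recursions like (1) appear in the analysis of SGD under the ABC condition [3]. The recent extension of [2] to partial participation keeps the cubic term [4, Lemma 8]. Convergence of the iterates under diminishing stepsizes and the Kurdyka–Łojasiewicz property is studied in [7].

Zhang et al. [8] make FedAvg diverge using two opposite quadratics, one of which is unbounded below. Charles and Rush [9] show that the update field of FedAvg need not be a gradient, and they exhibit cycling. A modified loss for FedAvg is derived by series expansion in [10]. We use Moreau envelopes for this purpose, as is natural for proximal local steps [11]. To our knowledge, no earlier work determines a growth rate under the assumptions of [2], or its dependence on the order of the stepsizes.

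Several of our ideas come from other fields. Turning an oscillation into directed motion is the principle of a ratchet [12]. The role of time reversal recalls Purcell's scallop theorem [13]. The gain from symmetric orderings is familiar from Strang splitting [14] and from shuffled SGD [15]. The absence of a third class parallels the order barrier for splitting methods with positive steps [16]. Our upper bound cannot use the usual commutator expansions, since the gradients are only Lipschitz.

## II. Standing Conditions

Fix $Q\ge2$. FedAvg sets $x_{i,t}^0=x_t$ and performs
$$x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha_tg_{i,t}^\ell\quad(0\le\ell<Q),\qquad x_{t+1}=\frac1n\sum_{i=1}^n x_{i,t}^Q .$$
We keep the two assumptions of [2].

**Assumption 1 (ABC condition).** Conditionally on the past, the vectors $g_{i,t}^\ell$ are independent across agents, have mean $\nabla f_i(x_{i,t}^\ell)$, and have variance at most $C[f_i(x_{i,t}^\ell)-f_i^*]+D$.

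**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i^*$ is finite.

Exact gradients correspond to $C=D=0$.

## III. Measuring the Order of the Stepsizes

A *pattern* is a nonconstant vector $(a_1,\dots,a_m)\in(0,1]^m$. We denote its smallest and largest entries by $a_-$ and $a_+$. Given a base stepsize $\alpha>0$, put
$$\alpha_t=\alpha\,a(t),\qquad \gamma=\alpha QL .$$
The *cyclic policy* with dwell time $N\ge1$ uses $a(t)=a_1$ for $N$ rounds, then $a_2$ for $N$ rounds, and so on. It repeats with period $P=mN$. We call each of these blocks of $N$ rounds a *stage*. The *random policy* draws each $a(t)$ independently and uniformly from the $m$ entries.

Throughout, $c\ge1$ denotes a constant that may change from line to line. Unless stated otherwise, it and the constants in $O(\cdot)$ and $\asymp$ depend only on the pattern.

**Definition 1.** For distinct values $u,v,w$ of the pattern, let $\#(u,v,w)$ count the triples $i<j<l$ for which $(a_i,a_j,a_l)$ is a rotation of $(u,v,w)$. The pattern is *balanced* if $\#(u,v,w)=\#(w,v,u)$ for all such $u,v,w$. We set $k=2$ for a balanced pattern and $k=1$ otherwise.

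Every two-valued pattern is balanced, as is every pattern that is a rotation of its own reversal. A monotone pattern with at least three values is unbalanced.

Definition 1 enters the analysis through a signed area. On one cycle, define the weights $p_t=a(t)/\sum_{s<P}a(s)$ and the form
$$\Omega(A,B)=\sum_{0\le s<t<P}p_sp_t\,(A_sB_t-B_sA_t).$$
Let $\mathcal S$ be the space of sequences of the form $A_t=\varphi(a(t))$ with $\sum_tp_tA_t=0$.

**Lemma 1.** The restriction of $\Omega$ to $\mathcal S$, viewed as a form in the functions $\varphi$, does not depend on $N$. It vanishes if and only if the pattern is balanced.

*Proof.* See Appendix A-A.

## IV. Stability Analysis for FedAvg

### A. Growth Results

Define
$$R_0=\min\{\gamma^3(\gamma N)^{2k},\ \gamma^3,\ \gamma/N\},\qquad R=\gamma^5+R_0 .$$

**Theorem 1.** Consider the cyclic policy with $\gamma\le1/4$.

(i) Let Assumptions 1 and 2 hold, let $\alpha^2QCL\le1/8$, and put $\nu=\alpha^2QL(1/n+\gamma)$. Then, for all $T$,
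$$\mathbb E F(x_T)\le c\,[F(x_0)+\nu DT]\,e^{c(R+\nu C)T}.$$

(ii) There are two objectives in dimension at most three that satisfy Assumption 2 with $f_1^*=f_2^*=f^*=0$, and an initial point, such that FedAvg with exact gradients satisfies
$$F(x_T)\ge c^{-1}e^{RT/c}F(x_0)>0\qquad\text{for all }T .$$

**Theorem 2.** Consider the random policy with $\gamma\le1/4$ and exact gradients.

(i) Under Assumption 2, $\mathbb EF(x_T)\le c\,e^{c\gamma^4T}F(x_0)$ for all $T$.

(ii) There is a problem of the kind in Theorem 1(ii), chosen independently of the draws, for which
$$\mathbb E\log[F(x_T)/F(x_0)]\ge\gamma^4T/c-c\qquad\text{for all }T.$$

*Proof.* See Appendix A-D for both upper bounds and Appendix B-D for both lower bounds.

**Remark 1.** The patterns $(1,\frac12,\frac12,\frac14)$ and $(1,\frac12,\frac14,\frac12)$ contain the same stepsizes. For $N\asymp\gamma^{-1/2}$, their exponents are of order $\gamma^4$ and $\gamma^5$, respectively. For $N\asymp\gamma^{-1}$, both have exponent of order $\gamma^3$. Thus no bound that ignores the order can improve the power in (1).

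**Remark 2.** The divergent problems have $\sigma_f^*=C=D=0$. The growth is caused by the local updates alone, and a vanishing $\sigma_f^*$ does not prevent it.

### B. Descent Lemmas

For the upper bounds we take $L=1$ and $f_i^*=0$, so that $F=f$. This loses no generality: replace $(f_i,\alpha,C,D)$ by $((f_i-f_i^*)/L,\ \alpha L,\ C/L,\ D/L^2)$. Write $\eta_t=\alpha_tQ=\gamma a(t)$, and let $\mathbb E_t$ denote expectation given the history before round $t$ and the value $a(t)$.

The first lemma replaces one round by a gradient step on a function that depends on the stepsize.

**Lemma 2.** Let Assumptions 1 and 2 hold, with $\gamma\le1/4$ and $\alpha\gamma C\le1/8$. For each $a\in(0,1]$ there is a $2$-smooth function $\Phi_a$ such that
$$(1-2\gamma)F\le\Phi_a\le F,\qquad\|\nabla\Phi_a-\nabla F\|\le c\gamma\sqrt F,\tag{2}$$
and
$$x_{t+1}=x_t-\eta_t\big[\nabla\Phi_{a(t)}(x_t)+b_t+\xi_t\big].\tag{3}$$
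Here $\mathbb E_t\xi_t=0$ and
$$\eta_t\mathbb E_t\|b_t\|^2+\eta_t^2\,\mathbb E_t\|\xi_t\|^2\le c\gamma^5F(x_t)+c\nu\,[CF(x_t)+D].\tag{4}$$
With exact gradients, $\xi_t=0$ and $\|b_t\|\le c\gamma^2\sqrt{F(x_t)}$.

*Proof.* See Appendix A-B.

The second lemma bounds the cost of switching among these functions. This is where balance is used.

**Lemma 3.** Under the cyclic policy, every sequence $y_{t+1}=y_t-\eta_t[\nabla\Phi_{a(t)}(y_t)+e_t]$ satisfies
$$F(y_T)\le c\,e^{cR_0T}F(y_0)+c\sum_{t<T}e^{cR_0(T-t)}\eta_t\|e_t\|^2 .\tag{5}$$

*Proof.* See Appendix A-C.

### C. Supporting Lemmas for the Lower Bounds

We first make FedAvg travel forever along a bounded landscape. We then tilt the landscape so that this motion goes uphill.

A *track with bound $M\ge1$* consists of the following data:

- a function $\Psi(z,\omega)$, defined for $z\in\mathbb R$ and $\omega\in\mathbb R^d$ with $\|\omega\|\le2$, where $d\le2$, such that $|\Psi|$, $\|\nabla\Psi\|$ and the Lipschitz constant of $\nabla\Psi$ are at most $M$;
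- a set of coordinates of $\omega$, called the reset coordinates;
- a starting point with $z=0$ whose reset coordinates are zero.

Given a scale $\mu>0$, put $\tau_t=\mu\,a(t)/(Q-1)$. In round $t$, an *$\varepsilon$-run* applies $Q$ updates
$$X\leftarrow X-\tau_t[\nabla\Psi(X)+e],\qquad\|e\|\le\varepsilon,$$
to $X=(z,\omega)$, and then sets the reset coordinates to zero. The error $e$ may change at every update. We write $z_t$ for the first coordinate at the start of round $t$.

**Lemma 4.** There is a constant $c_M$, depending only on $M$, with the following property. Suppose that $\mu\le\gamma/c_M$, $\gamma\le1/4$ and $0<\varepsilon\le1$, and that every $\varepsilon$-run stays in $\{\|\omega\|\le1\}$. Then there are two $L$-smooth objectives on $\mathbb R^{1+d}$ with $f_1^*=f_2^*=f^*=0$ for which FedAvg with exact gradients satisfies
$$F(x_t)\ge c_M^{-1}e^{\varepsilon z_t/c_M}F(x_0)>0 .$$
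Here $z_t$ comes from an $\varepsilon$-run whose errors in round $t$ depend only on $a(0),\dots,a(t)$. The objectives and $x_0$ do not otherwise depend on the sequence $a(t)$.

*Proof.* See Appendix B-A.

**Lemma 5.** There are constants $M$, $\mu_0>0$ and $c_1\ge1$, depending only on the pattern, such that the following holds for $\mu\le\mu_0$. In each case below there are a track with bound $M$ and a tolerance $\varepsilon\in(0,1]$ for which every $\varepsilon$-run stays in $\{\|\omega\|\le1\}$ and satisfies
$$\varepsilon z_t\ge R't/c-c\qquad\text{for all }t.$$

(a) For either policy, $R'=\mu^5$.

(b) For the cyclic policy with $N\ge c_1/\mu$, $R'=\min\{\mu^3,\mu/N\}$.

(c) For the cyclic policy with an unbalanced pattern and $c_1\le N\le1/(c_1\mu)$, $R'=\mu^5N^2$.

(d) For the cyclic policy with $\sqrt{c_1/\mu}\le N\le1/(c_1\mu)$, $R'=\mu^7N^4$.

(e) For the random policy, $R'=\mu^4$. In this case $z_t$ is replaced by $\mathbb Ez_t$, and the errors must not depend on later draws.

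*Proof.* See Appendices B-B and B-C.

## V. Conclusions

Under smoothness and lower boundedness alone, the exponential growth allowed by the analysis of FedAvg does occur. Its rate is set by the order of the stepsizes. For cyclic policies, the dwell time and one combinatorial property of the pattern determine that rate.

These are worst-case statements. The hard problems are tuned to the policy, and the constants depend on the pattern. We have not shown that the noise terms in Theorem 1(i) are tight, and we do not classify arbitrary aperiodic policies.

## Appendix A: Proofs for the Upper Bounds

### A. Proof of Lemma 1

For values $u,v$ of the pattern, let $\beta(u,v)$ be the average of $\operatorname{sgn}(j-i)$ over the pairs with $a_i=u$ and $a_j=v$. For $A\in\mathcal S$, put $\hat A_u=\sum_{t:a(t)=u}p_tA_t$. Then, for $A,B\in\mathcal S$,
$$\Omega(A,B)=\sum_{s,t}p_sp_t\operatorname{sgn}(t-s)A_sB_t=\sum_{u,v}\hat A_u\hat B_v\,\beta(u,v),$$
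which does not depend on $N$.

The vectors $\hat A$ fill the zero-sum subspace. For a fixed value $w$, this subspace is spanned by the differences $\mathbf e_u-\mathbf e_w$ of unit vectors. On the pair $(\mathbf e_u-\mathbf e_w,\mathbf e_v-\mathbf e_w)$, the form equals $\beta(u,v)+\beta(v,w)+\beta(w,u)$. This is zero if $u=v$. For distinct $u,v,w$, it is the average of
$$\operatorname{sgn}(j-i)+\operatorname{sgn}(l-j)+\operatorname{sgn}(i-l)$$
over all $(i,j,l)$ with $(a_i,a_j,a_l)=(u,v,w)$. This expression equals $1$ when $(i,j,l)$ is a rotation of an increasing triple, and $-1$ otherwise. Its average is therefore a positive multiple of $\#(u,v,w)-\#(w,v,u)$. ∎

### B. Proof of Lemma 2

We use two standard consequences of smoothness and nonnegativity:
$$\|\nabla f_i(x)\|^2\le2f_i(x),\qquad f_i(y)\le2f_i(x)+\|y-x\|^2.\tag{6}$$
Both also hold for $F$. In particular, $\sqrt F$ is $1$-Lipschitz.

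For $0<\lambda\le\gamma$, let $f_i^\lambda(x)=\min_y\{f_i(y)+\|y-x\|^2/(2\lambda)\}$, and let $f_i^0=f_i$. The minimizer $y_\lambda$ solves $y_\lambda+\lambda\nabla f_i(y_\lambda)=x$. The envelope is differentiable, with $\nabla f_i^\lambda(x)=\nabla f_i(y_\lambda)$; see, e.g., [17].

The inverse of $I+\lambda\nabla f_i$ is $\frac43$-Lipschitz. Hence $f_i^\lambda$ is $2$-smooth and $\|y_\lambda-x\|\le\frac43\gamma\|\nabla f_i(x)\|$. Inserting the quadratic lower bound for $f_i$ at $x$ into the minimum gives
$$f_i(x)\ge f_i^\lambda(x)\ge f_i(x)-\frac{\lambda\|\nabla f_i(x)\|^2}{2(1-\lambda)}\ge(1-2\gamma)f_i(x).$$
Thus (2) holds for
$$\Phi_a=\frac1{nQ}\sum_{i=1}^n\sum_{\ell=0}^{Q-1}f_i^{\ell\alpha a}.$$

Fix a round and an agent. Write $x=x_t$, let $x^\ell$ be the local iterates, and let $\bar x^\ell$ be the local iterates with exact gradients. Then $\|\nabla f_i(\bar x^\ell)\|\le(1+\alpha_t)^\ell\|\nabla f_i(x)\|\le2\|\nabla f_i(x)\|$. With $\lambda=\ell\alpha_t$,
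$$\bar x^\ell+\lambda\nabla f_i(\bar x^\ell)-x=\alpha_t\sum_{j<\ell}[\nabla f_i(\bar x^\ell)-\nabla f_i(\bar x^j)].$$
The right-hand side has norm at most $2\gamma^2\|\nabla f_i(x)\|$. Therefore
$$\|\nabla f_i(\bar x^\ell)-\nabla f_i^\lambda(x)\|\le\|\bar x^\ell-y_\lambda\|\le3\gamma^2\|\nabla f_i(x)\|.\tag{7}$$

Let $\Delta=\max_{\ell<Q}\mathbb E_t\|x^\ell-\bar x^\ell\|^2$, which is finite by induction on $\ell$. Since $f_i(\bar x^\ell)\le f_i(x)$, Assumption 1 and (6) bound the second moment of each noise term by $C(2f_i(x)+\Delta)+D$. The noise terms are orthogonal, so
$$\Delta\le2\gamma^2\Delta+2\alpha\gamma\,[C(2f_i(x)+\Delta)+D].$$
It follows that $\Delta\le4\alpha\gamma[2Cf_i(x)+D]$. Each noise term then has second moment at most $2[2Cf_i(x)+D]$.

Let $\xi_t$ be the average of all $nQ$ noise terms, and define $b_t$ by (3). The last two bounds and (7) give
$$\mathbb E_t\|\xi_t\|^2\le\frac{c[CF(x)+D]}{nQ},\qquad\mathbb E_t\|b_t\|^2\le c\gamma^4F(x)+c\alpha\gamma[CF(x)+D].$$
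Since $\nu=\alpha\gamma(1/n+\gamma)$, this proves (4). ∎

### C. Proof of Lemma 3

It suffices to prove (5) with $R_0$ replaced by each of its three entries. For a $2$-smooth $\Phi$ and $\eta\le1/2$,
$$\Phi(y-\eta d)\le\Phi(y)+\tfrac\eta2\|d-\nabla\Phi(y)\|^2 .$$
Taking $\Phi=F$ and using (2) gives the rate $\gamma^3$. Taking $\Phi=\Phi_{a(t)}$ gives the rate $\gamma/N$, because each change of stage costs a factor of at most $(1-2\gamma)^{-1}\le e^{4\gamma}$.

For the remaining rate, let $S=\sum_{t<P}\eta_t\asymp\gamma N$. We may assume that $S$ is below a small constant, since otherwise the rate $\gamma^3$ already suffices.

*Step 1: a Lyapunov function for the whole cycle.* Starting from $\bar y_0=x$, define the unperturbed cycle
$$v_t=\nabla\Phi_{a(t)}(\bar y_t),\qquad\bar y_{t+1}=\bar y_t-Sp_tv_t,\qquad V=\sum_{t<P}p_tv_t .$$
Then $\bar y_P=x-SV$, and each $v_t$ is a $4$-Lipschitz function of $x$.

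Equip sequences with the inner product $\langle A,B\rangle_p=\sum_tp_t\langle A_t,B_t\rangle$ and the norm $\|A\|_\infty=\max_t\|A_t\|$. Let $(JA)_s=\sum_{t>s}p_tA_t$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$, applied coordinatewise. It takes the weighted mean over the rounds with the same multiplier and subtracts the overall weighted mean. Hence $J$, its adjoint $J^*$, and $\Pi$ have norm at most $2$ with respect to $\|\cdot\|_\infty$.

The self-adjoint operator
$$K=J\Pi+\Pi J^*-\tfrac12\Pi(J+J^*)\Pi$$
satisfies $(K-J)\Pi=\frac12\Pi(J^*-J)\Pi$. For scalar sequences, $\langle A,(J-J^*)B\rangle_p=\Omega(A,B)$. Lemma 1 therefore gives
$$(K-J)\Pi=0\quad\text{if the pattern is balanced.}\tag{8}$$
Define
$$\mathcal L(x)=\sum_{t<P}p_t\Phi_{a(t)}(\bar y_t)+\frac S2\langle v,Kv\rangle_p .$$

*Step 2: its size and its gradient.* Put $G_t=\nabla\Phi_{a(t)}(x)$. Then $\|v-G\|_\infty\le2S\|v\|_\infty$, so $\|v\|_\infty\le2\|G\|_\infty\le c\sqrt{F(x)}$. Consequently $\|\bar y_t-x\|\le cS\sqrt{F(x)}$. By (2) and $\gamma\le cS$, we obtain $|\mathcal L-F|\le cSF$, and hence
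$$F/2\le\mathcal L\le2F.\tag{9}$$

The sequence $G$ is the sum of its weighted mean and $\Pi G$. That mean is within $2S\|v\|_\infty$ of $V$. Also, (2) gives $\|\Pi G\|_\infty\le c\gamma\sqrt F$. Thus $\|v-\Pi G\|_\infty\le\|V\|+4S\|v\|_\infty$, and absorbing the last term yields
$$\|v-\Pi G\|_\infty\le c\big(\|V\|+S\gamma\sqrt F\big).\tag{10}$$

By Rademacher's theorem, all the $v_t$ are differentiable at almost every $x$. Let a dot denote the derivative in a direction $d$. Since $\dot{\bar y}_t=d-S\sum_{s<t}p_s\dot v_s$, we have the exact identity
$$\dot{\mathcal L}=\langle V,d\rangle+S\,\langle\dot v,(K-J)v\rangle_p .$$
Here $\|\dot v\|_\infty\le4\|d\|$. Split $v$ as $(v-\Pi G)+\Pi G$. The first part is bounded by (10). The sequence $(K-J)\Pi G$ is always $O(\gamma\sqrt F)$, and by (8) it is zero for a balanced pattern. Hence, almost everywhere,
$$\|\nabla\mathcal L-V\|\le c\big(S\|V\|+S^k\gamma\sqrt F\big).$$

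The function $\mathcal L$ is locally Lipschitz, and $V$ and $\sqrt F$ are Lipschitz. Integrating along the segment from $x$ to $x+d$ gives
$$\mathcal L(x+d)\le\mathcal L(x)+\langle V,d\rangle+c\big(S\|V\|+S^k\gamma\sqrt F\big)\|d\|+c\|d\|^2,\tag{11}$$
with $V$ and $F$ evaluated at $x$. For each $d$, this holds for almost every $x$ by Fubini's theorem, and then for every $x$ by continuity.

*Step 3: one perturbed cycle.* Let $y_0=x$ and $\mathcal E_t=\sum_{s<t}\eta_s\|e_s\|^2$. Gronwall's inequality and the Cauchy–Schwarz inequality give $\|y_t-\bar y_t\|\le2\sqrt{S\mathcal E_t}$ for $t\le P$. Thus $y_P=x-S(V+e)$ for some $e$ with $S\|e\|^2\le4\mathcal E_P$.

Insert $d=-S(V+e)$ into (11). For small $S$, Young's inequality lets the term $-S\|V\|^2$ absorb every other occurrence of $\|V\|$. With (9), we obtain
$$\mathcal L(y_P)\le(1+c\gamma^2S^{2k+1})\,\mathcal L(y_0)+c\,\mathcal E_P .$$
Within the cycle, (6) gives $F(y_t)\le c[F(y_0)+\mathcal E_t]$. Since $\gamma^2S^{2k+1}/P\asymp\gamma^3(\gamma N)^{2k}$, iterating over the cycles proves (5). ∎

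### D. Proofs of Theorems 1(i) and 2(i)

For Theorem 1(i), set
$$\zeta_0=0,\qquad\zeta_{t+1}=(1-\eta_t)\zeta_t-\eta_t\xi_t,\qquad y_t=x_t-\zeta_t .$$
By (3), Lemma 3 applies to $y_t$ on every sample path, with $\|e_t\|\le\|b_t\|+3\|\zeta_t\|$.

Let $\beta=e^{-cR_0}$, with the constant of (5). We have
$$\mathbb E\|\zeta_{t+1}\|^2\le(1-\eta_t)\mathbb E\|\zeta_t\|^2+\eta_t^2\,\mathbb E\|\xi_t\|^2 .$$
Multiplying by $\beta^t$, summing, and using $\beta\le1$ gives
$$\beta^T\mathbb E\|\zeta_T\|^2+\sum_{t<T}\beta^t\eta_t\mathbb E\|\zeta_t\|^2\le\sum_{t<T}\beta^t\eta_t^2\,\mathbb E\|\xi_t\|^2 .$$
Combine this with (4), (5) and $F(x_T)\le2F(y_T)+\|\zeta_T\|^2$. The numbers $F_t=\beta^t\mathbb EF(x_t)$ then satisfy
$$F_T\le cF(x_0)+c\nu DT+c(\gamma^5+\nu C)\sum_{t<T}F_t .$$
Gronwall's inequality completes the proof.

For Theorem 2(i), let $\bar\Phi=\sum_ja_j\Phi_{a_j}/\sum_ja_j$ and $d_t=\nabla\Phi_{a(t)}(x_t)-\nabla\bar\Phi(x_t)$. Given $x_t$, the vector $\eta_td_t$ has mean zero, and $\|d_t+b_t\|\le c\gamma\sqrt{F(x_t)}$. By smoothness, with all functions on the right evaluated at $x_t$,
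$$\mathbb E[\bar\Phi(x_{t+1})\mid x_t]\le\bar\Phi+\mathbb E\big[-\eta_t\langle\nabla\bar\Phi,\nabla\bar\Phi+b_t\rangle+2\eta_t^2\|\nabla\bar\Phi\|^2\ \big|\ x_t\big]+c\gamma^4F .$$
Since $\eta_t\le1/4$, the expression in brackets is at most $\eta_t\|b_t\|^2/2\le c\gamma^5F$. Finally, $F/2\le\bar\Phi\le F$, and the claim follows by iteration. ∎

## Appendix B: Proofs for the Lower Bounds

Let $\chi$ denote a smooth radial cutoff with values in $[0,1]$. It equals $1$ on the unit ball and vanishes outside the ball of radius $3/2$.

### A. Proof of Lemma 4

In this proof, the implied constants depend only on $M$. Let $\hat\Psi=\chi(\omega)(M+1+\Psi)$, extended by zero. This function is nonnegative. On $\{\|\omega\|\le1\}$ it takes values in $[1,2M+1]$ and has gradient $\nabla\Psi$.

Fix a smooth function $\varrho\ge1/2$ with $0\le\varrho'\le1$ that is constant on $(-\infty,-1]$ and satisfies $\varrho(s)=1+s$ for $s\ge0$. With $\delta=\varepsilon/c_M$, define for $(s,y)\in\mathbb R\times\mathbb R^d$
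$$r(s)=\varrho(\delta s),\qquad z=\int_0^s\frac{ds'}{r(s')},\qquad\omega=\frac y{r(s)},\qquad\phi(s,y)=r(s)^2\,\hat\Psi(z,\omega).$$
Then $r\ge e^{\delta z}$, with equality for $z\ge0$, and
$$\nabla\phi=r\big[\nabla\hat\Psi+r'\,(2\hat\Psi-\langle\omega,\nabla_\omega\hat\Psi\rangle)\,\mathbf e_1\big].\tag{12}$$
Where $\omega$ is bounded, the map $(s,y)\mapsto(z,\omega)$ has Jacobian $r^{-1}(I+O(\delta))$. Moreover, $|r'|\le\delta$ and $r|r''|=O(1)$. Differentiating (12) almost everywhere shows that $\phi$ is $O(1)$-smooth.

Put $f_1=\frac{\mu}{\alpha(Q-1)}\phi$. The prefactor is at most $2L/c_M$, so $f_1$ is $L$-smooth when $c_M$ is large. Let $f_2$ be $f_1$ composed with the reflection that negates the reset coordinates of $y$. Both functions are nonnegative and vanish where $\|y\|\ge2r(s)$. Hence $f_1^*=f_2^*=f^*=0$.

Start FedAvg at the starting point of the track. The two local trajectories are mirror images, so averaging sets the reset coordinates to zero and keeps the others.

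By (12), a local step of agent 1 from a point with $\|\omega\|\le1$ has displacement $-\tau_tr[\nabla\Psi+O(\delta)]$. Along this step, $r$ changes by a factor $1+O(\delta)$ and $\omega$ stays bounded. In the coordinates $(z,\omega)$, the displacement is therefore $-\tau_t[\nabla\Psi+O(\delta)]$. For large $c_M$, the error is at most $\varepsilon$.

By induction, the trajectory is an $\varepsilon$-run and stays in $\{\|\omega\|\le1\}$. At the server iterates we have $F=f_1$, and so $F(x_t)/F(x_0)\ge r^2/(2M+1)$. The claim follows from $r^2\ge e^{\delta z_t}/2$. ∎

### B. Three Elementary Tools

From now on, $\mu$ is small. We redefine $\eta_t=Q\tau_t\in[a_-\mu,2\mu]$ and $S=\sum_{t<P}\eta_t\asymp\mu N$. For the cyclic policy, $\eta_t=Sp_t$ still holds.

*A clock.* Suppose a reference path starts a round at the same point as an $\varepsilon$-run and follows the same updates with errors of norm at most $G$. By Gronwall's inequality, throughout that round,
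$$\text{the two paths differ by }O(\mu(G+\varepsilon)).\tag{13}$$

We apply this to tracks of the form $\Psi=-\lambda+\psi(z,u,\lambda)$, in which only $\lambda$ is reset. The coordinate $u$ is omitted when it is not needed. The reference path is $(z,u,\ell\tau_t)$. If $\|\nabla\psi\|\le G$ at these points for $\ell<Q$, then one round gives
$$(z,u)\leftarrow(z,u)-\eta_t\big[\nabla\bar\psi_t(z,u)+O(\mu G+\varepsilon)\big],\qquad\bar\psi_t=\frac1Q\sum_{\ell<Q}\psi(\cdot,\cdot,\ell\tau_t).\tag{14}$$
At these points, $\lambda/\mu$ lies in $[0,1]$, and $2\lambda/\mu$ has average $a(t)$.

More generally, let $\varphi$ be any function on the values of the pattern. There is a smooth, compactly supported $\varphi^\sharp$, with $C^2$ norm bounded independently of $Q$, such that
$$\frac1Q\sum_{\ell<Q}\varphi^\sharp(\ell\tau_t/\mu)=\varphi(a(t)).$$
To construct it, interpolate $\varphi$ by a polynomial. Divide the coefficient of degree $j$ by $\frac1Q\sum_{\ell<Q}(\ell/(Q-1))^j$, which lies in $[2^{-j},1]$. Then multiply by $\chi$.

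*A ratchet.* Let $\Gamma$ be a periodic function with $\Gamma'(\vartheta)=|\cos\vartheta|-2/\pi$. Consider the recursion
$$\vartheta_{t+1}=\vartheta_t+\delta_t[\sigma_t\cos\vartheta_t-\Gamma'(\vartheta_t)+E_t],\tag{15}$$
where $|\sigma_t|\le1$, $|E_t|\le1/8$ and $0<\delta_t\le1/16$. A *cell* is an interval between consecutive zeros of the cosine, including its left endpoint.

The bracket in (15) is always at least $-2$. It is at least $1/4$ within distance $1/8$ of a zero of the cosine. Hence **the sequence never returns to an earlier cell**.

The bracket is also at least $1/4$ when $\sigma_t$ equals the sign of the cosine on the current cell. Hence **the sequence leaves that cell** during any block of rounds with this value of $\sigma_t$ and with $\sum\delta_t\ge4\pi$.

*A rotor.* Let $A,B$ be $O(1)$ sequences with $\sum p_tA_t=\sum p_tB_t=0$. Suppose that $S\le1$ and
$$\vartheta_{t+1}=\vartheta_t+\eta_t[A_t\cos\vartheta_t+B_t\sin\vartheta_t+E_t],\qquad|E_t|\le E\le1 .$$
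Then
$$\vartheta_P-\vartheta_0=\tfrac12S^2\big[\Omega(A,B)+O(S+1/N+E/S)\big].\tag{16}$$

To prove this, rotate the pair $(A,B)$, which preserves $\Omega$, so that we may take $\vartheta_0=0$. Then $\vartheta_t=O(S)$, and more precisely $\vartheta_t=S\sum_{s<t}p_sA_s+O(S^2+SE)$. Substituting this into the recursion gives
$$\vartheta_P=S^2\sum_{s<t}p_sp_tA_sB_t+O(S^3+SE).$$
Since the means vanish, the double sum equals $\frac12\Omega(A,B)-\frac12\sum_tp_t^2A_tB_t$. Now (16) follows from $p_t\le1/N$.

### C. Proof of Lemma 5

In each construction, $M$ is independent of the small constants chosen later. The transverse coordinates remain $O(\mu)$, so the runs stay in $\{\|\omega\|\le1\}$. In (b)–(e) we use the clock, choose a length scale $\rho$, and write $\vartheta=z/\rho$ and $U=u/\rho$. The runs start at the origin, except in (d).

**Case (a).** Let $d=2$, and reset both coordinates of $\omega$. Put
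$$q_1=\omega_1\cos z+\omega_2\sin z,\qquad q_2=-\omega_1\sin z+\omega_2\cos z,\qquad\Psi=-q_1+q_1q_2 .$$
For the reference path, freeze $z$ and take exact gradient steps in $\omega$. With $\tau=\tau_t$, these steps are $(q_1,q_2)\leftarrow(q_1+\tau(1-q_2),\ q_2-\tau q_1)$. After $\ell$ steps,
$$q_1=\ell\tau+O(\mu^3),\qquad q_2=-\tbinom\ell2\tau^2+O(\mu^4).$$
Consequently,
$$-\partial_z\Psi=q_2+q_1^2-q_2^2=\tbinom{\ell+1}2\tau^2+O(\mu^4).$$
Take $\varepsilon=a_-^2\mu^2/12$. Then (13) applies with $G=O(\mu^2)$, and
$$z_{t+1}-z_t\ge\eta_t\big[\tfrac16(Q^2-1)\tau^2-\varepsilon-O(\mu^3)\big]\ge\mu^3/c .$$
Here we used $(Q^2-1)\tau^2\ge a_-^2\mu^2$. This gives $R'=\mu^5$.

**Case (b).** Let $\sigma$ be the affine function with $\sigma(a_\pm)=\pm1$. For a small constant $\rho_0$, put $\rho=\min\{\rho_0,\ a_-\mu^2N/(4\pi)\}$. The hypotheses give $\rho\ge\mu$ when $c_1$ is large and $\mu_0$ is small. Define
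$$\psi=\mu\rho\big[\Gamma(\vartheta)-\chi(\lambda/\rho)\,\sigma(2\lambda/\mu)\sin\vartheta\big].$$
Since $\mu\le\rho$, this is $\rho^2$ times a function of $(z/\rho,\lambda/\rho)$ with $C^{1,1}$ norm $O(1)$. Thus $M=O(1)$ and $G=O(\rho)$.

By (14), the recursion (15) holds with
$$\sigma_t=\sigma(a(t)),\qquad\delta_t=\eta_t\mu/\rho\le2\mu,\qquad E_t=O(\rho+\varepsilon/\mu).$$
Choose $\rho_0$ and $\varepsilon\asymp\mu$ so that $|E_t|\le1/8$. Every stage has $\sum\delta_t\ge4\pi$. Every cycle contains a stage with $\sigma_t=1$ and a stage with $\sigma_t=-1$. The run therefore advances by at least one cell per cycle, which gives the rate $\varepsilon\rho/N\asymp\min\{\mu/N,\mu^3\}$.

**Case (c).** By Lemma 1, there are fixed functions $\varphi_1,\varphi_2$ such that $A_t=\varphi_1(a(t))$ and $B_t=\varphi_2(a(t))$ belong to $\mathcal S$ and $\Omega(A,B)=1$. Put $\rho=\mu$ and
$$\psi=\mu^2\big[\varphi_2^\sharp(\lambda/\mu)\cos\vartheta-\varphi_1^\sharp(\lambda/\mu)\sin\vartheta\big].$$
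Then $M=O(1)$ and $G=O(\mu)$. By (14), the run is a rotor with $E=O(\mu+\varepsilon/\mu)$.

The error term inside the bracket of (16) is $O(S+1/N+\varepsilon/(\mu S))$. It is at most $1/2$ when $c_1$ is large and $\varepsilon$ is a small constant multiple of $\mu S$. Each cycle then increases $z$ by at least $\mu S^2/4$, and $z$ varies by $O(\mu S)$ within a cycle. This gives the rate $\varepsilon\mu S^2/N\asymp\mu^5N^2$.

**Case (d).** A balanced pattern encloses no area by itself. We create one by storing a delayed copy of the pattern in the coordinate $u$. Let
$$\bar a=\frac{\sum_ja_j^2}{\sum_ja_j},\qquad w(a)=a-\bar a,\qquad w_t=w(a(t)),\qquad\psi_0=\tfrac12u^2-u(2\lambda-\mu\bar a).$$
Then $\sum p_tw_t=0$, and the clock average of $\psi_0$ is $\frac12u^2-\mu w_tu$.

Let $h$ be the unique $P$-periodic solution of $h_{t+1}=(1-\eta_t)h_t+p_tw_t$. Summing over a cycle gives $\sum p_th_t=0$. Hence $\max|h_t|\le1+S\max|h_t|$, and so $|h_t|\le2$.

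With $H_t=\sum_{s<t}p_sw_s$, we have $h_t=h_0+H_t+O(S)$ for $t\le P$. Therefore
$$\Omega(w,h)=\sum_tp_th_t(H_t+H_{t+1})=2\sum_tp_th_t^2+O(S+1/N)\ge1/c\tag{17}$$
when $S$ and $1/N$ are small. For the last inequality, consider a stage with $a(t)=a_+$. There $H$ is an arithmetic progression whose total rise and total weight are both of order one.

Let $\kappa\in(0,1)$ be a small constant, to be fixed below. The implied constants in the following estimates do not depend on it. Let $\iota$ be smooth and compactly supported, with $\iota(U)=U$ for $|U|\le5$. Put $\rho=\mu S$ and
$$\psi=\psi_0+\rho^2\Big[\kappa\,\iota(U)\cos\vartheta+\tfrac12\kappa^2\cos^2\vartheta-w^\sharp(\lambda/\mu)\sin\vartheta\Big].$$
Since $\rho\le\mu$, we have $M=O(1)$.

Set $Z_t=U_t+\kappa\cos\vartheta_t-h_t$, and start with $\vartheta_0=Z_0=0$. While $|Z_t|\le1$, we have $|U_t|\le4$ and $G=O(\mu)$. Then (14) becomes
$$\begin{aligned}
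\vartheta_{t+1}&=\vartheta_t+\eta_t[w_t\cos\vartheta_t+\kappa(h_t+Z_t)\sin\vartheta_t+E_t],\\
Z_{t+1}&=(1-\eta_t)Z_t+\eta_tE_t'+\kappa(\cos\vartheta_{t+1}-\cos\vartheta_t),
\end{aligned}\tag{18}$$
where $E_t$ and $E_t'$ are $O((\mu^2+\varepsilon)/\rho)$.

The hypotheses give $S=O(1/c_1)$, $1/N\le c_1^{-2}$ and $\mu/S^2=O(1/c_1)$. Given $\kappa$, we can thus choose $c_1$ large and $\varepsilon$ a small constant multiple of $\mu S^2$ so that
$$S\le\kappa^2,\qquad1/N\le\kappa^2,\qquad|E_t|,|E_t'|\le\kappa^2S .$$

We claim that $|Z|\le\sqrt\kappa\,S$ at the start of every cycle. Suppose this holds at the start of some cycle, and index that cycle from $0$. By induction in (18), the total variation of $\vartheta$ in the cycle is $O(S)$, and
$$|Z_t|\le\sqrt\kappa\,S+O(\kappa S)\le2\sqrt\kappa\,S,\qquad Z_t-Z_0=O(\kappa S).$$
Apply (16) with $(A,B)=(w,\kappa h)$, treating $\kappa Z_t\sin\vartheta_t$ as part of the error. By (17), for small $\kappa$,
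$$\vartheta_P-\vartheta_0=\tfrac12S^2\big[\kappa\,\Omega(w,h)+O(\kappa^{3/2})\big]\asymp\kappa S^2 .$$
Summing the second line of (18) now gives $Z_P=(1-S)Z_0+O(\kappa S^2)$. For small $\kappa$, this implies $|Z_P|\le\sqrt\kappa\,S$, which proves the claim.

Fix such a $\kappa$. Each cycle increases $z$ by at least $\rho S^2/c$, and $z$ varies by $O(\rho S)$ within a cycle. This gives the rate $\varepsilon\rho S^2/N\asymp\mu^7N^4$.

**Case (e).** Keep $w$ and $\psi_0$ from (d). Let $\sigma:\mathbb R\to[-1,1]$ be smooth, with $\sigma(U)=\operatorname{sgn}U$ for $|U|\ge1$. Put $\rho=\mu^{3/2}$ and
$$\psi=\psi_0+\rho^2[\Gamma(\vartheta)-\sigma(U)\sin\vartheta].$$
Again $M=O(1)$. Let $\varepsilon$ be a small constant multiple of $\rho$.

By induction, (14) gives $u_{t+1}=(1-\eta_t)u_t+\eta_t[\mu w_t+O(\rho)]$, together with $|u_t|\le2\mu$ and $G=O(\mu)$. Hence (15) holds with $\delta_t=\eta_t$, $\sigma_t=\sigma(U_t)$ and $|E_t|=O(\sqrt\mu+\varepsilon/\rho)\le1/8$. Writing $q=Q/(Q-1)\in(1,2]$, we also have
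$$U_{t+1}=(1-\eta_t)U_t+q\sqrt\mu\,a(t)w_t+O(\eta_t).\tag{19}$$
The variables $a(t)w_t$ are i.i.d., bounded and centered, and they have positive variance.

Let $h_t$ solve (19) without its last term, starting from $h_0=0$. Then $U_t=h_t+O(1)$ and $|h_t|\le\mu^{-1/2}$. Squaring gives $\mathbb Eh_{t+1}^2\le(1-a_-\mu)\mathbb Eh_t^2+O(\mu)$. Hence there is a constant $c_2$ such that $\Pr(|U_t|\le c_2)\ge1/2$ for every $t$.

Split the rounds into windows of length $\lceil(2+4\pi/a_-)/\mu\rceil$. Condition on the past at the start of a window, and suppose that $|U|\le c_2$ there. Assume that the cosine is nonnegative on the current cell. The other case is handled in the same way with the signs reversed.

Index the window from $0$, and put $W_j=\sqrt\mu\sum_{t<j}a(t)w_t$. Fix a large constant $\Lambda$. By Donsker's theorem [18], the rescaled walk converges weakly to a nondegenerate Brownian motion as $\mu\to0$. Brownian motion stays in any open tube around a line through the origin with positive probability. Therefore, for small $\mu$, the event
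$$|W_j-\Lambda\mu j|\le1\quad\text{throughout the window}$$
has probability at least a constant $p_*>0$.

On this event, (19) and $\eta_j\le q\mu$ show that $\tilde U_j=U_j-q(W_j-\Lambda\mu j)$ satisfies
$$\tilde U_{j+1}\ge(1-\eta_j)\tilde U_j+\eta_j(\Lambda-c),$$
with $c$ independent of $\Lambda$. For $j\ge1/\mu$ and large $\Lambda$, it follows that
$$U_j\ge-2-c_2+(1-e^{-a_-})(\Lambda-c)\ge1 .$$
These rounds have $\sigma_j=1$ and $\sum\eta_j\ge4\pi$, so the run leaves its initial cell during the window.

Each window thus advances the run by a cell with probability at least $p_*/2$, and the run never returns to an earlier cell. This gives the rate $\varepsilon\rho\mu\asymp\mu^4$. ∎

### D. Proofs of Theorems 1(ii) and 2(ii)

Choose a constant $c_0$ so that $\mu_1=\gamma/c_0$ satisfies $\mu_1\le\min\{\mu_0,\gamma/c_M\}$. For any $\mu\le\mu_1$, Lemma 4 converts each rate in Lemma 5 into a growth exponent for FedAvg. Case (e) with $\mu=\mu_1$ proves Theorem 2(ii).

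For Theorem 1(ii), case (a) provides an exponent of order $\gamma^5$. It remains to obtain an exponent of at least $R_0/c$, unless $R_0=O(\gamma^5)$.

If $\mu_1N\ge c_1$, use case (b) with $\mu=\mu_1$. Otherwise take $\mu=\mu_1/c_1^2$, so that $N\le1/(c_1\mu)$. Use case (c) if $k=1$ and case (d) if $k=2$. If the lower bound on $N$ required in that case fails, then $\gamma^3(\gamma N)^{2k}=O(\gamma^5)$, and case (a) suffices.

In every situation, the better of the available constructions has exponent at least $R/c$. ∎
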